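# A Short Proof of the Excess Risk Bound for Variational Inference in Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference is a standard way to fit latent Gaussian models. Sheth and Khardon showed that, for any data distribution, it predicts almost as well as every point estimate of bounded norm. This paper gives a half-page proof of their theorem from Jensen's inequality and the Gaussian density. The proof requires no derivatives of the loss and yields a sharper dependence on the sample size. It also corrects a constant: for priors with nonzero mean, the published bound fails already in logistic regression, on an example where our bound is asymptotically exact. The same elementary step shortens the application to correlated topic models and shows that the algorithm need not enforce a lower bound on the covariance.

## 1 Introduction

Posteriors in latent Gaussian models (LGM) are rarely available in closed form, and predictions are commonly made with a Gaussian approximation. It is therefore natural to ask how well such approximations predict, especially when the model is wrong.

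PAC-Bayes analysis provides oracle inequalities for variational algorithms [1, 6, 13]; see [2] for a survey. The inequalities of [1] tie the weight of the regularizer to a parameter of the bound. In the online setting, [9] compare exact Bayesian prediction with a point estimate by placing a narrow Gaussian around that point. Sheth and Khardon [11] combined these lines of work. Their main result (Theorem 6, with Corollary 8 for the Bayesian predictor) bounds the excess risk of the untempered variational algorithm against point estimates. Later work treats related algorithms [12], but we know of no other proof of this result.

The proof in [11] first derives an oracle inequality from a lemma on regularized loss minimization and the compression lemma [3]. It then bounds the closed-form Gaussian KL divergence by three matrix estimates, and reaches point estimates through a multivariate Taylor expansion with remainder.

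In this paper we prove the result directly. The Hessian condition is used only as a concavity statement, so Jensen's inequality replaces the Taylor expansion. A second use of Jensen's inequality, over the sample and the parameter jointly, handles generalization. One comparison of objective values connects the two.

The individual devices are known. The narrow Gaussian competitor comes from [9], and the uniform KL bound from [11]. Exponentiating a log density ratio under the joint law of sample and parameter is a device of Catoni [5], developed in [7]. Splitting off part of the KL term to reconcile two regularization weights appears in [13]. Our contribution is the short argument assembled from these devices, the stronger statement it yields, and the correction.

## 2 Preliminaries

### 2.1 Model and Risks

A sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from an arbitrary distribution $D$. The parameter $w\in\mathbb R^M$ has prior $p=\mathcal N(\mu,\Sigma)$, and $s_-,s_+>0$ are the smallest and largest eigenvalues of $\Sigma$. In a two-level model with latent variable $f$, the likelihood is $p(y|w,x)=\mathrm E_{p(f|w,x)}[p(y|f)]$. The loss, risk and empirical risk are

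$$\ell(w,z)=-\log p(y|w,x),\qquad r(w)=\mathrm E_{z\sim D}[\ell(w,z)],\qquad \hat r(w)=\frac1n\sum_i\ell(w,z_i).$$

A distribution $q$ over $w$ has Gibbs and Bayes risks

$$r_{\rm Gib}(q)=\mathrm E_q[r(w)],\qquad r_{\rm Bay}(q)=\mathrm E_{z\sim D}\big[-\log \mathrm E_q[p(y|w,x)]\big].$$

These are $r_{\rm 2Gib}$ and $r_{\rm 2Bay}$ in [11]. Both equal $r(\hat w)$ for a point mass at $\hat w$. We take $\ell$ and $r$ to be finite, and we keep Assumption 1 of [11], that the expectations over $z$ and $w$ in the Gibbs risk can be exchanged. For $\lambda>0$, the bound involves

$$\Psi(\lambda,n)=\log \mathrm E_S\,\mathrm E_{p}\big[e^{\lambda(r(w)-\hat r(w))}\big].$$

### 2.2 The Variational Learner

For $0<\epsilon\le B_V$, let

$$Q=\{\mathcal N(m,V):\ \|m\|\le B_m,\ \ \epsilon I\preceq V\preceq B_VI\}.$$

The learner, called $q^\star_{\rm 2Bi}$ in [11], returns a minimizer $q^\star\in Q$, measurable in $S$, of

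$$F(q)=\mathrm E_q[\hat r]+\frac1n{\rm KL}(q\|p).$$

A function $g$ is *$H$-semiconcave* if $g(w)-\frac H2\|w\|^2$ is concave. The hypothesis of [11] is that $\ell$ is twice continuously differentiable with $\nabla^2_w\ell\preceq B_HI$. This implies that $\ell(\cdot,z)$ is $B_H$-semiconcave, which is all we use.

Semiconcavity passes to the averages $r$ and $\hat r$. In particular, each lies below a quadratic, so its Gaussian expectations exist in $[-\infty,\infty)$.

## 3 Excess Risk Against Point Estimates

We start from a familiar form of Jensen's inequality.

**Lemma 1.** *If $g$ is $H$-semiconcave and $Y$ is a square-integrable random vector with mean zero, then $\mathrm E[g(a+Y)]\le g(a)+\frac H2\mathrm E\|Y\|^2$ for every $a$.*

*Proof.* Apply Jensen's inequality to the concave function $y\mapsto g(a+y)-\frac H2\|y\|^2$. $\square$

The main result is stated in terms of

$$B_R=\frac{MB_V+(\|\mu\|+B_m)^2}{2s_-}+\frac M2\log\frac{s_+}{\epsilon}-\frac M2. \tag{1}$$

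**Theorem 2 (Gibbs and Bayes Risk Against Point Estimates).** *Let $\ell(\cdot,z)$ be $B_H$-semiconcave for every $z$, where $B_H>0$. Let $\lambda>0$ and $t=\min\{n,\lambda\}$. Whenever $\|\hat w\|\le B_m$,*

$$\mathrm E_S[r_{\rm Bay}(q^\star)]\le \mathrm E_S[r_{\rm Gib}(q^\star)]\le r(\hat w)+\frac{\epsilon MB_H}{2}+\frac{B_R}{t}+\frac{\Psi(\lambda,n)}{\lambda}. \tag{2}$$

*Proof.* The first inequality is the convexity of $-\log$. For the second, we may assume $\Psi<\infty$.

Each $q\in Q$ is the law of $w=m+V^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. Dividing the two Gaussian densities gives

$$\log\frac{q(w)}{p(w)}\le\frac M2\log\frac{s_+}{\epsilon}-\frac{\|\xi\|^2}{2}+\frac{\|w-\mu\|^2}{2s_-}.$$

Since $\mathrm E\|\xi\|^2=M$ and $\mathrm E\|w-\mu\|^2=\operatorname{tr}V+\|m-\mu\|^2$, we have $0\le{\rm KL}(q\|p)\le B_R$ on $Q$. This bound, the optimality of $q^\star$, and Lemma 1 applied to $\hat r$ give

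$$\begin{aligned}
\mathrm E_{q^\star}[\hat r]+\tfrac1\lambda{\rm KL}(q^\star\|p)
&\le F(q^\star)+\big(\tfrac1t-\tfrac1n\big)B_R\\
&\le F\big(\mathcal N(\hat w,\epsilon I)\big)+\big(\tfrac1t-\tfrac1n\big)B_R\\
&\le \hat r(\hat w)+\tfrac12\epsilon MB_H+\tfrac1tB_R .
\end{aligned}\tag{3}$$

Now draw $S$, then $w\sim q^\star$, and set

$$X=\lambda\big(r(w)-\hat r(w)\big)-\log\frac{q^\star(w)}{p(w)}.$$

The density $q^\star$ cancels in $\mathrm E[e^X]$, which therefore equals $e^\Psi$. Hence $\mathrm E[X]\le\Psi$ by Jensen's inequality. By the definition of $X$, the risk $r_{\rm Gib}(q^\star)$ is the left side of (3) plus $\frac1\lambda\mathrm E[X\mid S]$. Averaging over $S$ and using $\mathrm E_S[\hat r(\hat w)]=r(\hat w)$ gives (2). $\square$

**Remark 1.** The extensions noted in [11] need no further argument. The Gibbs bound holds for any $B_H$-semiconcave loss, and the Bayes bound follows whenever that loss is convex in the predicted probability. If the KL term in $F$ has weight $1/(\eta n)$, the same proof gives (2) with $t=\min\{\eta n,\lambda\}$.

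## 4 Concrete Bounds in LGM

### 4.1 The Bound of Sheth and Khardon

The theorem of [11] concerns the choice $\epsilon=A/B_H$, where $A=\frac1n+\frac1\lambda$. It implicitly requires $\epsilon\le B_V$, since otherwise $Q$ is empty. Let

$$B_R'=\frac12\left(\frac{MB_V+(\|\mu\|+B_m)^2}{s_-}+M\log s_+-M\right), \tag{4}$$

so that $B_R=B_R'-\frac M2\log\epsilon$.

**Corollary 3 (Theorem 6 and Corollary 8 of [11]).** *In the setting of Theorem 2 with $\epsilon=A/B_H$, both $\mathrm E_S[r_{\rm Gib}(q^\star)]$ and $\mathrm E_S[r_{\rm Bay}(q^\star)]$ are at most $r(\hat w)+\Delta(B_H)+\frac1\lambda\Psi(\lambda,n)$, where*

$$\Delta(B_H)=\frac M2\left(\frac1n+\frac1\lambda\right)\left(\frac2MB_R'+1+\log\frac{B_H\,n\lambda}{n+\lambda}\right).$$

*Proof.* In (2), use $1/t\le A$ and $B_R\ge0$, and note that $\frac12\epsilon MB_H+AB_R=\Delta(B_H)$. $\square$

**Remark 2.** The constant printed in [11] has $\|\mu\|^2+B_m^2$ where (4) has $(\|\mu\|+B_m)^2$. It comes from the step $\|\mu-m\|^2\le\|\mu\|^2+\|m\|^2$ in the proof of their Lemma 4, which fails when $\mu^Tm<0$. Section 5 shows that the printed statement itself is false in general. For $\mu=0$, the case used for the explicit rate in [11], the two statements are identical.

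Theorem 2 also gives the printed constant for every $\mu$ when $\lambda=n$. To see this, write $B_R=C+(\|\mu\|+B_m)^2/(2s_-)$. Then $C\ge\frac M2(u-1-\log u)\ge0$ with $u=\epsilon/s_+$, so $B_R$ is at most twice its printed counterpart. This factor is absorbed because $1/t=A/2$.

### 4.2 Dropping the Lower Bound on the Covariance

For linear LGM, [11] appeal to a fixed-point equation to argue that eigenvalue constraints need not be imposed. Lemma 1 gives an automatic lower bound in every model considered here. The argument is a derivative-free version of the stationarity condition of [10].

**Corollary 4.** *Let the loss be as in Theorem 2, and put $H=nB_H+1/s_-$. Suppose $q^\star$ attains a finite minimum of $F$ over all $\mathcal N(m,V)$ with $\|m\|\le B_m$ and $0\prec V\preceq B_VI$. Then (2) holds with $\epsilon=\min\{B_V,1/H\}$.*

*Proof.* Up to a constant, $nF(q)=\mathrm E_q[U]-\frac12\log\det V$, where $U=n\hat r-\log p$ is $H$-semiconcave. Let $v<B_V$ be an eigenvalue of the covariance of $q^\star$. Add independent centered Gaussian noise of variance $s\le B_V-v$ along a corresponding eigenvector. By Lemma 1 and optimality,

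$$0\le \tfrac12Hs-\tfrac12\log(1+s/v).$$

Dividing by $s$ and letting $s\downarrow0$ gives $v\ge1/H$. Thus $q^\star$ belongs to $Q$ for the stated $\epsilon$, and Theorem 2 applies. $\square$

### 4.3 Application to Correlated Topic Models

The model-specific corollaries in Section 4.2 of [11] substitute bounds on $B_H$ and $\Psi$ into the main theorem, so they carry over with the constant (4). For the correlated topic model (CTM), semiconcavity also replaces their full Hessian calculation and lowers $B_H$ from $5$ to $1/2$.

With $K$ topics, $M=K-1$ and $w_K=0$, the loss on a word $y$ is

$$\ell(w,y)=\log\sum_{k=1}^K e^{w_k}-\log\sum_{k=1}^K\beta_{k,y}e^{w_k}.$$

**Corollary 5.** *Consider a CTM with all $\beta_{k,y}\ge\gamma>0$. Whenever $\|\hat w\|\le B_m$,*

$$\mathrm E_S[r_{\rm Bay}(q^\star)]\le r(\hat w)+\frac{\epsilon M}4+\frac{B_R}{\min\{n,\lambda\}}+\frac{\lambda(\log\gamma)^2}{8n}.$$

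*Proof.* The subtracted term is convex, so only the first term matters for semiconcavity. Its second derivative in a direction $u$ (with $u_K=0$) is the variance of $u_k$ under weights proportional to $e^{w_k}$. As in [4], this is at most $\frac14\max_{j,k}(u_j-u_k)^2\le\frac12\|u\|^2$. Hence $B_H=1/2$ is valid.

Hoeffding's lemma [8] states that $\mathrm E[e^{s(Y-\mathrm EY)}]\le e^{s^2c^2/8}$ for all real $s$ when $Y$ lies in an interval of length $c$. Since $0\le\ell\le-\log\gamma$, independence gives $\Psi\le\lambda^2(\log\gamma)^2/(8n)$. Now apply Theorem 2. $\square$

## 5 Sharpness of the Constant

This section shows that the change in Remark 2 is necessary, even for logistic regression with the choice $\lambda=\sqrt n$ used in [11].

**Proposition 6.** *There are one-dimensional logistic regression problems, indexed by integers $B\to\infty$, that satisfy the hypotheses of Theorem 6 of [11] with $\lambda=\sqrt n$ and have the following properties. The expected Gibbs risk, the expected Bayes risk and the right side of (2) are all $B/2+O(1)$. The bound printed in [11] is $B/4+O(1)$.*

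*Proof.* Take

$$p=\mathcal N(-B,1),\quad B_m=B,\quad n=16B^2,\quad \lambda=4B,\quad \delta=n^{-2},\quad L=n^2/2 .$$

The likelihood is $\sigma(ywx)$, where $\sigma$ is the sigmoid. Under $D$ the label is always $1$. The input is $1/B$ with probability $1-\delta$ and $-L$ with probability $\delta$. The corresponding losses are

$$\ell_1(w)=\log(1+e^{-w/B}),\qquad \ell_2(w)=\log(1+e^{Lw}).$$

Set $B_H=L^2/4$, $B_V=\epsilon=A/B_H$ and $\hat w=0$, so that $r(\hat w)=\log2$. Let $k$ be the number of sample inputs equal to $-L$.

*The risk.* With probability at least $1-1/n$ we have $k=0$. On this event, for $|m|\le B$,

$$\frac{d}{dm}\,nF(\mathcal N(m,\epsilon))=m+B-16B\,\mathrm E[\sigma(-w/B)]\le 2B-\frac{8B}{1+e}<0,$$

because $w\le B$ with probability at least $1/2$. Thus $q^\star=\mathcal N(B,\epsilon)$. Since $\sigma(-Lw)\le e^{-Lw}$,

$$r_{\rm Bay}(q^\star)\ge-\delta\log \mathrm E_{q^\star}[e^{-Lw}]=\delta\big(LB-\tfrac12L^2\epsilon\big)=\tfrac B2-2A\delta .$$

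The loss is nonnegative, so $\mathrm E_S[r_{\rm Bay}(q^\star)]\ge B/2-o(1)$.

*The term $\Psi$.* We have $r-\hat r=(\delta-\frac kn)(\ell_2-\ell_1)\le\delta\ell_2+\frac kn\ell_1$. Using $\log(1+e^a)\le\log2+\max\{a,0\}$,

$$e^{\lambda(r(w)-\hat r(w))}\le 2^{\lambda\delta+k/\lambda}\big(e^{2Bw}+e^{-kw/(\lambda B)}\big).$$

Now $\mathrm E_p[e^{aw}]=e^{-aB+a^2/2}$, $k\le n$ and $\lambda\ge4$. The prior mean of the right side is therefore at most $2e^{k/4}(1+e^{3k/4})\le4e^k$. Also $\mathrm E[e^k]=(1+\delta(e-1))^n\le e^{2/n}$. Hence $\Psi\le2$, while $\Psi\ge0$ by Jensen's inequality.

*The bounds.* Here $A=\frac1{4B}+\frac1{16B^2}$ and $B_R=2B^2+O(\log B)$, so the right side of (2) is $B/2+O(1)$. Together with the lower bound above, this determines both risks up to $O(1)$. The printed counterpart of $B_R$ is $B^2+O(\log B)$, so the printed bound is $B/4+O(1)$. $\square$

## 6 Discussion

The excess risk theorem for Gaussian variational inference follows from one comparison of objective values and Jensen's inequality. The proof shares its competitor and its reliance on a KL bound with [11], and the inequality $\mathrm E[X]\le\Psi$ rests on the same change of measure that underlies the compression lemma. It dispenses with the intermediate oracle inequality, the Taylor expansion, the trace inequality and all differentiability assumptions. It also replaces the factor $\frac1n+\frac1\lambda$ in front of $B_R$ by $\max\{\frac1n,\frac1\lambda\}$. By Proposition 6, the resulting term cannot be reduced by any constant factor in general.

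Two limitations of the original result remain. The term $\Psi$ must be bounded separately in each model, and the competitors are point estimates, although a mixture can have smaller Bayes risk than any of them.
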